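# Joint M-Best-Diverse Labelings with a Few Repulsive Edges: Nearly Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the joint $M$-best-diverse problem for binary energies that are submodular except for a fixed number $k$ of repulsive edges. For $k=0$, Kirillov, Shekhovtsov, Rother and Savchynskyy reduced the problem to $M$ independent submodular minimizations. A single best labeling remains easy to find for every fixed $k$. We show that exact diverse inference survives only one repulsive edge. It is polynomial if $k\le1$ or $M\le2$, for all concave node-wise permutation invariant diversity measures. Otherwise it is NP-hard, already for pairwise energies and the Hamming distance diversity.

For this diversity we also determine, up to $1/12$, the additive error that efficient inference must incur. Let $q=\min\{M,2^k\}\ge3$, and measure the error per node in units of the diversity weight. Error $(q+1)/12$ is attainable in polynomial time. Any constant error below $q/12$ requires exponentially many evaluations of a high-order energy. For pairwise energies the same bound $q/12$ holds as an NP-hardness result under the Unique Games Conjecture, and a bound $\Omega(q)$ holds without the conjecture.

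## 1 Introduction

Many applications of graphical models ask for several labelings that have low energy and differ from one another [1]. The joint formulation [15] selects $M$ such labelings by minimizing their total energy minus a reward for diversity. Kirillov et al. [17] showed that for binary submodular energies and concave node-wise rewards, this is essentially as easy as finding one labeling. The optimal labelings are nested, and each minimizes the original energy with modified unary potentials.

Practical energies often contain some non-submodular, or *repulsive*, edges [24]. For MAP-inference a few of them are harmless. With $k$ such edges, one fixes an endpoint of each in all $2^k$ ways and solves the resulting submodular problems. It is natural to expect that the result of [17] extends in the same way.

In this work we show that it does not. One repulsive edge destroys nestedness but preserves polynomial solvability. Two repulsive edges make it NP-hard to find three optimal diverse labelings. Each further edge roughly doubles the unavoidable error, until $2^k$ reaches $M$.

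**Related work**

Exact algorithms for submodular energies were given in [16, 17]. Related algorithms find diverse minimum $s$-$t$ cuts [2] and diverse members of other families represented by the ideals of a poset [12]. All of them rely on a single lattice in which the solutions can be sorted. The energies studied here give rise to $2^k$ lattices that interact through the diversity term.

Without lattice structure, local search [3] approximates the max-sum Hamming diversity of $M$ feasible solutions within a factor $1-2/M$, provided the best weighted solutions can be enumerated [11]. The work [11] also proves that finding diverse global minimum cuts is NP-hard when the number of cuts is part of the input. These results do not address energies that are close to submodular.

Our relaxation and threshold rounding follow work on submodular allocation and multiway partition [4, 8]. The jump between two and three interacting submodular problems is familiar from multiway cut [6]. The oracle lower bound uses the hidden-set method [25, 8]. The reduction from Unique Games uses monotone biased long codes and sharp thresholds, as in [7, 14, 18]. What we add is a rounding analysis and a hard distribution that meet at an explicit constant, together with their realization by $k$ repulsive edges.

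**Contribution**

- For binary energies with a fixed number $k$ of repulsive edges and the Hamming distance diversity, we classify exact joint inference. It is polynomial if $k\le1$ or $M\le2$, and NP-hard otherwise.
- In the hard cases we place the best error per node attainable with polynomially many energy evaluations between $q/12$ and $(q+1)/12$, where $q=\min\{M,2^k\}$. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the same holds for polynomial-time algorithms on pairwise energies.

## 2 Background and Problem Definition

**Energy Minimization** Let $\mathcal V$ be a set of $n$ nodes. An *energy* is a function $E:\{0,1\}^{\mathcal V}\to\mathbb Q$, and minimizing it is the *master problem*. The energy is *submodular* if $E(y\vee y')+E(y\wedge y')\le E(y)+E(y')$ for all $y,y'$. Equivalently, all its second differences in two distinct variables are non-positive.

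A *pairwise* energy is an explicitly given quadratic polynomial. A general, or *high-order*, energy is accessed by evaluating it at chosen labelings, and a bound on the bit size of its values is given. We write $[\![A]\!]$ for the indicator of $A$, applied coordinate-wise to vectors.

**Joint-DivMBest Problem** For labelings $\{y\}=(y^1,\dots,y^M)$, not necessarily distinct, put $x_v=\sum_m y^m_v$. Given $\lambda>0$, the task is to minimize

$$E^M(\{y\})=\sum_{m=1}^M E(y^m)-\lambda\sum_{v\in\mathcal V}\Delta_v(x_v).\tag{1}$$

Every node-wise permutation invariant diversity measure has this form. The measure is *concave* if $\Delta_v(x)-\Delta_v(x-1)$ is non-increasing in $x$ for every $v$.

**Example 1** (Hamming distance diversity). The sum of Hamming distances over all pairs of labelings corresponds to the concave function $\Delta_v(x)=x(M-x)$.

Adding a constant to $E$ does not change the problem, so we measure accuracy additively.

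**Definition 1.** *A tuple $\{y\}$ has* error $\alpha$ *if $E^M(\{y\})\le\min E^M+\alpha\lambda n$.*

**Repulsive Edges** We quantify the distance from submodularity in two ways.

**Definition 2.** *An energy has $k$* repulsive edges *if*

$$E(y)=S(y)+\sum_{j=1}^k\beta_j\,y_{u_j}y_{v_j}$$

*with $S$ submodular and $\beta_j\ge0$. It is $k$-*conditionally submodular *if there is a set $K$ of at most $k$ nodes such that each* branch *$E_c=E(c,\cdot)$, $c\in\{0,1\}^K$, is submodular. The edges, respectively the set $K$, are part of the input.*

The first property implies the second, with $K=\{u_1,\dots,u_k\}$. We prove upper bounds for the larger class and lower bounds for the smaller one.

For submodular energies, (1) has a *nested* minimizer $y^1\le\dots\le y^M$ [16, 17]. This fails already for $k=1$.

**Example 2.** The energy $(y_1+y_2-y_3)^2$ has one repulsive edge. Its zeros are $000$, $101$ and $011$. For $M=3$ and the Hamming distance diversity, they form the only optimal tuple up to order, since only they combine zero energy with maximal diversity at every node. Their pairwise distances all equal $2$. Hence they are not nested, even after exchanging the two labels at some nodes.

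## 3 Joint M-Best-Diverse Problem with $k$ Repulsive Edges

Throughout the paper,

$$q=\min\{M,2^k\}.$$

**Theorem 1.** *Fix $k$. For $k$-conditionally submodular energies there is a deterministic algorithm, polynomial in $n$, $M$ and the bit size of the data, that returns*

*(a) an exact minimizer of (1), if $q\le2$ and the diversity measure is concave;*

*(b) a tuple with error $(q+1)/12$, for every $q$ and the Hamming distance diversity.*

Our main result is that this can hardly be improved.

**Theorem 2.** *Fix $k\ge2$, $M\ge3$ and $0<\varepsilon<q/12$. Consider energies with $k$ repulsive edges, the Hamming distance diversity and $\lambda=1$.*

*(a) For high-order energies, every randomized algorithm that attains error $q/12-\varepsilon$ with probability at least $2/3$ makes $2^{\Omega(n)}$ evaluations in the worst case, for infinitely many $n$.*

*(b) For pairwise energies, attaining error $q/12-\varepsilon$ is NP-hard, assuming the Unique Games Conjecture.*

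*(c) For pairwise energies, attaining error $\kappa q$ is NP-hard, where $\kappa>0$ is an absolute constant.*

A proof of the Unique Games Conjecture was recently announced [22]. We keep it as an explicit hypothesis in (b). Parts (a) and (c) do not use it.

Theorem 1 is proved in Section 4 and Theorem 2 in the supplement. They have the following consequences.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$ and fix $k$ and $M$. For pairwise energies with $k$ repulsive edges and the Hamming distance diversity, (1) can be minimized in polynomial time if and only if $k\le1$ or $M\le2$.*

Thus three diverse labelings are hard to find for energies whose master problem takes four minimum cuts. In contrast, any number of repulsive edges sharing one node can be handled exactly, by Theorem 1(a).

**Corollary 2.** *Fix $k\ge2$ and $M\ge3$. For high-order energies with $k$ repulsive edges and the Hamming distance diversity, the infimum of the errors attainable with polynomially many evaluations lies in $[q/12,(q+1)/12]$. This remains true if polynomially many calls to an exact master solver with modified unary potentials are also allowed.*

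Indeed, each such call can be simulated by $2^k$ submodular minimizations, and hence by polynomially many evaluations [10].

Informally, the constant arises as follows. On the hard instances, each branch is expected to contribute a fractional amount to $x_v$, uniformly distributed over the nodes. It can only contribute an integer, which causes a rounding noise of variance at least $1/12$. Two branches can cancel each other's noise. With three or more, the noises can be made pairwise independent, and their variances add up. A tuple with essentially no noise exists, but it is hidden.

## 4 Algorithmic Solution

**Relaxation** Enumerate the numbers $m_c$ of labelings that take the value $c$ on $K$. There are at most $(M+1)^{2^k}$ choices. Fix one, and number the branches with $m_c>0$ as $1,\dots,r$, so that $r\le q$. For $\xi\in[0,m_c]^{\mathcal V\setminus K}$ let

$$\hat E_c(\xi)=\int_0^{m_c}E_c([\![\xi>s]\!])\,ds .$$

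This is $m_c$ times the Lovász extension of $E_c$ at $\xi/m_c$, so it is convex [19]. By convexity, any $m_c$ labelings with sum $\xi$ have total energy at least $\hat E_c(\xi)$. For integer $\xi$, the level sets $[\![\xi\ge j]\!]$, $j=1,\dots,m_c$, attain this value.

Let $\bar\Delta_v$ be the piecewise linear interpolation of $\Delta_v$. Every tuple with the chosen multiplicities costs at least

$$\min_{\xi^1,\dots,\xi^r}\ \sum_{c=1}^r\hat E_c(\xi^c)-\lambda\sum_{v\in\mathcal V}\bar\Delta_v\Big(\sum_{c=1}^r\xi^c_v\Big).\tag{2}$$

For $v\in K$, the numbers $\xi^c_v$ are the integer constants determined by the multiplicities. The objective is convex and piecewise linear, and a subgradient takes $O(n)$ evaluations per branch. The ellipsoid method therefore finds an exact minimizer in polynomial time [10].

**Rounding** For thresholds $\theta_1,\dots,\theta_r\in(0,1)$ put

$$X^c_v=\lceil\xi^c_v-\theta_c\rceil=\lfloor\xi^c_v\rfloor+[\![\theta_c<p^c_v]\!],$$

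where $p^c_v$ is the fractional part of $\xi^c_v$. Take the $m_c$ level sets of each $X^c$ as labelings. As $\theta_c$ varies, $X^c$ takes at most $n+1$ values. The algorithm tries all combinations, for all multiplicities, and returns the best tuple.

For the analysis we choose the thresholds at random. Since $X^c_v\ge j$ is equivalent to $\xi^c_v>j-1+\theta_c$, a uniformly distributed $\theta_c$ gives

$$\mathbb E\,\hat E_c(X^c)=\hat E_c(\xi^c),\qquad \mathbb E\,X^c=\xi^c .\tag{3}$$

We are free to correlate the thresholds, and use Latin hypercube sampling [21].

**Lemma 1.** *Let $r\ge2$ and $\theta_c=(\sigma(c)-1+U_c)/r$, where $\sigma$ is a uniform permutation of $\{1,\dots,r\}$, the $U_c$ are uniform on $(0,1)$, and all are independent. Then for all $p_1,\dots,p_r\in[0,1]$,*

$$\operatorname{Var}\sum_c[\![\theta_c<p_c]\!]\le\frac{r+1}{12}.$$

*Proof.* Let $\tau_c$ be the fractional part of $rp_c$, and $w_c=\tau_c(1-\tau_c)/r$. Define vectors $H_c,G\in\mathbb R^r$ by

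$$H_c(j)=\Pr[\theta_c<p_c\mid\sigma(c)=j]-p_c,\qquad G(j)=\tfrac12-\tfrac{j-1/2}{r}.$$

Inner products and norms below are averages over $j$.

Given $\sigma$, the indicators are independent, so the expected conditional variance of their sum is $\sum_c w_c$. Each $H_c$ has mean zero, so the variance of the conditional mean is

$$\sum_c\|H_c\|^2-\frac1{r-1}\sum_{c\ne c'}\langle H_c,H_{c'}\rangle=\frac r{r-1}\sum_c\|H_c-\bar H\|^2,$$

where $\bar H$ is the average of the $H_c$. Replacing $\bar H$ by $G$ can only increase the last sum. Hence

$$\operatorname{Var}\sum_c[\![\theta_c<p_c]\!]\le\sum_c\Big(w_c+\frac r{r-1}\|H_c-G\|^2\Big).\tag{4}$$

The variable $\theta_c+[\![\theta_c<p_c]\!]$ is uniform on $[p_c,p_c+1]$, so its variance is $1/12$. Given $\sigma(c)=j$, its mean exceeds its overall mean by $H_c(j)-G(j)$. Its conditional variance is $1/(12r^2)$, plus $(1-1/r)\tau_c(1-\tau_c)$ when $(j-1)/r<p_c<j/r$. Here we used $\operatorname{Cov}([\![U_c<\tau]\!],U_c)=-\tau(1-\tau)/2$. Therefore

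$$\frac1{12}=\|H_c-G\|^2+\frac1{12r^2}+\frac{r-1}{r}\,w_c .$$

Multiplying by $r/(r-1)$ shows that each summand in (4) equals $(r+1)/(12r)$. □

*Proof of Theorem 1.* Take the multiplicities of an optimal tuple, and write $X_v=\sum_cX^c_v$ and $\xi_v=\sum_c\xi^c_v$.

Suppose $r\le2$. Choose $\theta_1$ uniformly and, if $r=2$, set $\theta_2=1-\theta_1$. The intervals $(0,p^1_v)$ and $(1-p^2_v,1)$ are disjoint or cover $(0,1)$. So $X_v$ takes at most two consecutive values, and $\mathbb E\,\Delta_v(X_v)=\bar\Delta_v(\xi_v)$. By (3), the expected cost equals the lower bound (2). This proves (a).

For $r\ge3$ and the Hamming distance diversity, Lemma 1 gives

$$\mathbb E\,\Delta_v(X_v)=\xi_v(M-\xi_v)-\operatorname{Var}X_v\ge\bar\Delta_v(\xi_v)-\frac{q+1}{12}.$$

Together with (3), this proves (b). □

## 5 Conclusion and Outlook

We have shown that exact joint diverse inference tolerates one repulsive edge and, for $M\ge3$, is NP-hard with two. Beyond that point, the best error attainable for the Hamming distance diversity with polynomially many evaluations is $\min\{M,2^k\}/12$, up to an additive $1/12$. The exact value within this interval remains open. Our hard pairwise instances have nodes of large degree, and we do not know the complexity on 4-connected grids with a bounded number of repulsive edges.

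# Supplementary Materials

We now prove Theorem 2. Section 6 collects the shared constructions. Section 7 treats pairwise energies and proves parts (b) and (c). Section 8 treats high-order energies and proves part (a). Throughout, $q\ge3$, $\lambda=1$, and the diversity is the Hamming distance.

## 6 Common Constructions

**Targets** Give each node a *target* $t_v\in\{0,\dots,M\}$, equal to $0$ unless specified. If $E(y)=P(y)+\sum_v(M-2t_v)y_v$, then

$$E^M(\{y\})+\sum_vt_v^2=\sum_mP(y^m)+\sum_v(x_v-t_v)^2.\tag{5}$$

We call (5) the *shifted cost*. Each square in it is at most $M^2$.

**Selectors** We use $2k$ *selector* variables $a_j,b_j$. A labeling is *valid* if $b_j=1-a_j$ for all $j$, and its *code* is then $a\in\{0,1\}^k$. A fixed surjection $s\mapsto c(s)$ maps codes to the branches of the construction. Validity is enforced by a multiple of

$$\Phi=\sum_{j=1}^k(a_j+b_j-1)^2.$$

The products $a_jb_j$ in $\Phi$ will be the only repulsive edges.

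**The hard distribution** Let $p_1,\dots,p_{q-1}$ be independent and uniform on $[0,1)$, and let $p_q\in[0,1)$ be such that $t=\sum_cp_c$ is an integer. Since $q\ge3$, the $p_c$ are uniform and pairwise independent. The same is true in the *discrete version*, where $[0,1)$ is replaced by $\{0,1/L,\dots,(L-1)/L\}$.

Given $p$, draw $U$ uniformly from $[0,1)$ and define the *planted bits*

$$z_c=\lfloor U+p_1+\dots+p_c\rfloor-\lfloor U+p_1+\dots+p_{c-1}\rfloor .$$

This is systematic sampling [20]. It satisfies

$$z_c\in\{0,1\},\qquad\Pr[z_c=1\mid p]=p_c,\qquad\sum_cz_c=t.\tag{6}$$

**Lemma 2.** *For any bounded integer-valued random variable $N$, arbitrarily dependent on $p_c$, we have $\operatorname{Var}(N-p_c)\ge1/12$. In the discrete version the bound is $1/12-1/L$.*

*Proof.* For every real $\mu$,

$$\mathbb E(N-p_c-\mu)^2\ge\mathbb E\operatorname{dist}(p_c+\mu,\mathbb Z)^2=1/12.$$

The function $\operatorname{dist}(\cdot,\mathbb Z)^2$ is 1-Lipschitz, so discretization changes the last expectation by at most $1/L$. □

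## 7 Pairwise Case

### 7.1 Encoding of Branches

**Definition 3.** *A* branch system *consists of a set of nodes, a nonempty subset $T$ of* tests *with targets, and at most $q$ branches. Each branch is a list of constraints of the form $y_u\le y_v$ or $y_u=0$. A* solution *consists of $M$ labelings, each assigned to a branch whose constraints it satisfies. Its* residual *is*

$$\rho=\frac1{|T|}\sum_{v\in T}(x_v-t_v)^2,$$

*and $\rho^*$ denotes the minimum residual.*

The zero labeling satisfies every branch. For a solution, let $N_c(v)\in\{0,\dots,M\}$ be the sum of $y_v$ over the labelings assigned to branch $c$. Then $x_v=\sum_cN_c(v)$, and $N_c$ satisfies the constraints of branch $c$. A solution may use a branch many times or not at all.

**Lemma 3.** *Fix $\eta>0$. From a branch system one can construct in polynomial time a pairwise energy with $k$ repulsive edges on $n$ nodes whose minimum shifted cost, divided by $n$, is within $\eta$ of $\rho^*$.*

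*Proof.* Add the selectors. For a code $s$, let $A_s$ and $B_s$ be the sets of selectors equal to $1$ and to $0$, respectively, in a valid labeling with that code. Write $\operatorname{and}(Z)=\prod_{w\in Z}y_w$ and $\operatorname{nor}(Z)=\prod_{w\in Z}(1-y_w)$.

For every code $s$ and every constraint $y_u\le y_v$ of branch $c(s)$, form

$$\varphi=1-\sum_{s'\ne s}\operatorname{and}(A_{s'})-\operatorname{nor}(B_s\cup\{u\})-\operatorname{and}(A_s\cup\{u,v\}).$$

For a constraint $y_u=0$, omit the last term. On a valid labeling, $\varphi=1$ if the code is $s$ and the constraint is violated, and $\varphi=0$ otherwise. On every labeling, $\varphi\ge-2^k$.

Each negative product is a minimum of a submodular pairwise function over one new binary variable [9]:

$$-\operatorname{and}(Z)=\min_{\zeta}\ \zeta\Big(\sum_{w\in Z}(1-y_w)-1\Big),\qquad-\operatorname{nor}(Z)=\min_{\zeta}\ (1-\zeta)\Big(\sum_{w\in Z}y_w-1\Big).$$

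Let $Q$ be the sum of all the functions $\varphi$, with each negative product replaced by its pairwise function and a fresh node $\zeta$. If there are $h$ functions $\varphi$, add $(2^kh+1)\Phi$ to $Q$. Then $Q$ is integer-valued and non-negative, and it is positive on invalid labelings. Its zeros project exactly onto the labelings that satisfy some branch.

Next, give each test $v$ another $J-1$ copies $v'$ with the same target, and add $|y_v-y_{v'}|$ to $Q$. Choose $J$, of polynomial size, so that tests and their copies make up at least a fraction $1-\eta/M^2$ of all $n$ nodes. Use (5) with $P=(nM^2+1)Q$.

Since $Q$ has a zero, every optimal tuple consists of zeros of $Q$. Such tuples project exactly onto the solutions of the branch system. The shifted cost of such a tuple, divided by $n$, is a weighted average of its residual and a number in $[0,M^2]$. The latter has weight at most $\eta/M^2$, which proves the claim. □

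Consequently, if it is NP-hard to distinguish $\rho^*\le\rho_0$ from $\rho^*\ge\rho_1$, then it is NP-hard to attain any fixed error below $\rho_1-\rho_0$.

### 7.2 Monotone Functions on a Unique Game

A *unique game* is a bipartite graph with a permutation $\pi_e$ of $\{1,\dots,R\}$ on each edge $e=(u,w)$. An assignment $\Lambda$ satisfies $e$ if $\Lambda(w)=\pi_e(\Lambda(u))$. The *value* of the game is the largest fraction of edges that can be satisfied. The Unique Games Conjecture [13] states that for every $\delta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

A random $u$ always means the left endpoint of a uniform edge. For $z\in\{0,1\}^R$ define $\pi z$ by $(\pi z)_{\pi(i)}=z_i$. Let $\partial_if(z)=f(z^{i\to1})-f(z^{i\to0})$, and let $\mathbb E_p$ and $\operatorname{Var}_p$ refer to independent bits with mean $p$.

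We use Talagrand's inequality [26]. There is an absolute constant $C_0$ such that, for all $p\in(0,1)$ and all real functions $f$ on $\{0,1\}^R$,

$$\operatorname{Var}_pf\le C_0\sum_i\frac{\|\partial_if\|_2^2}{1+\log(\|\partial_if\|_2/\|\partial_if\|_1)}.\tag{7}$$

The norms refer to the same measure, and terms with $\partial_if=0$ are omitted. This form follows from [5, Eq. (13)], since the prefactor there is bounded in $p$ and $2\sqrt{p(1-p)}\le1$.

**Lemma 4.** *Let a unique game have value at most $\delta$. Let $f_w:\{0,1\}^R\to[0,1]$ be non-decreasing for each right vertex $w$, and put $F_u(z)=\mathbb E_{e=(u,w)}f_w(\pi_ez)$. For random $u$ and uniform $p\in(0,1)$,*

$$\mathbb E\operatorname{Var}_pF_u\le\omega(\delta),$$

*where $\omega$ depends only on $\delta$ and $\omega(\delta)\to0$ as $\delta\to0$.*

*Proof.* For a non-decreasing $f$ with values in $[0,1]$, put $I^p_i(f)=\mathbb E_p\partial_if\in[0,1]$ and $I^p(f)=\sum_iI^p_i(f)$. Since $I^p(f)=\frac d{dp}\mathbb E_pf$,

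$$\int_0^1I^p(f)\,dp\le1.\tag{8}$$

By linearity, $I^p_i(F_u)=\mathbb E_{e=(u,w)}I^p_{\pi_e(i)}(f_w)$.

Fix $p$. Assign to each $u$ an index $i$ maximizing $I^p_i(F_u)$. If $I^p(f_w)\le\delta^{-1/2}$, assign to $w$ a random index, equal to $j$ with probability at least $\sqrt\delta\,I^p_j(f_w)$. Assign the other vertices arbitrarily. The expected fraction of satisfied edges is at most $\delta$, so

$$\sqrt\delta\,\Big(\mathbb E_u\max_iI^p_i(F_u)-\Pr_{e=(u,w)}[I^p(f_w)>\delta^{-1/2}]\Big)\le\delta .$$

Integrate over $p$ and apply (8) with Markov's inequality. This gives $\mathbb E\max_iI^p_i(F_u)\le2\sqrt\delta$. Set $\tau=\delta^{1/4}$. With probability at least $1-2\tau$ over $(u,p)$, all the numbers $I_i=I^p_i(F_u)$ are at most $\tau$.

In that event apply (7), noting that $\|\partial_iF_u\|_1=I_i$ and $\|\partial_iF_u\|_2^2\le I_i$. If $\|\partial_iF_u\|_2\le\tau^{-1/4}I_i$, the $i$-th term is at most $\sqrt\tau\,I_i$. Otherwise it is at most $4I_i/\log(1/\tau)$. By (8), we may take

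$$\omega(\delta)=2\tau+C_0\big(\sqrt\tau+4/\log(1/\tau)\big).\qquad\square$$

### 7.3 Proof of Theorem 2(b)

Given a unique game, we build a system with $q$ branches. Its non-test nodes are the pairs $(w,z)$, with $w$ a right vertex and $z\in\{0,1\}^R$. Every branch requires $y_{(w,z)}\le y_{(w,z')}$ whenever $z\le z'$.

A random test is generated as follows.

1. Draw $u$, and then $q$ independent uniform edges $e_c=(u,w_c)$ at $u$.
2. Draw $p$ from the hard distribution.
3. For each $i=1,\dots,R$, independently given $p$, draw planted bits $z^1_i,\dots,z^q_i$.

The test is $v=(e_1,\dots,e_q,z^1,\dots,z^q)$. Its target is $t=\sum_cp_c$, which equals $\sum_cz^c_i$ for every $i$ by (6). Branch $c$ requires

$$y_v=y_{(w_c,\pi_{e_c}z^c)}.$$

There are polynomially many possible tests, and the law of $(z^1,\dots,z^q)$ depends only on $q$ and $R$. By repeating tests, the uniform distribution on $T$ approximates this distribution to any fixed accuracy in total variation. Each square is at most $M^2$, so it suffices to analyze the residual under the exact distribution.

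**Value at least $1-\delta$** Let $\Lambda$ be an optimal assignment. Use one labeling per branch, with $y_{(w,z)}=z_{\Lambda(w)}$, and $M-q$ zero labelings. If all $q$ edges of a test are satisfied, then $x_v=\sum_cz^c_{\Lambda(u)}=t_v$. Hence $\rho^*\le q\delta M^2$.

**Value at most $\delta$** Take any solution. The functions $f_{c,w}=N_c(w,\cdot)/M$ are non-decreasing with values in $[0,1]$. Let $F_{c,u}$ be their averages as in Lemma 4. For a random test put $D_c=N_c(v)-p_c$. Then

$$\rho=\mathbb E\Big(\sum_cD_c\Big)^2\ge\mathbb E_u\operatorname{Var}\Big(\sum_cD_c\,\Big|\,u\Big).$$

Fix $u$. Lemma 2 gives $\operatorname{Var}D_c\ge1/12$. To bound the covariance of $D_c$ and $D_{c'}$ for $c\ne c'$, condition on $p$.

The mean $\mathbb E[D_c\mid p]$ depends only on $p_c$. By pairwise independence, the two conditional means are uncorrelated. The edges $e_c,e_{c'}$ are independent of each other and of the planted bits, so

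$$\begin{aligned}\operatorname{Cov}(D_c,D_{c'}\mid p)&=M^2\operatorname{Cov}\big(F_{c,u}(z^c),F_{c',u}(z^{c'})\mid p\big)\\&\ge-\tfrac{M^2}2\big(\operatorname{Var}_{p_c}F_{c,u}+\operatorname{Var}_{p_{c'}}F_{c',u}\big).\end{aligned}$$

Averaging over $u$ and $p$ and applying Lemma 4 yields

$$\rho^*\ge q/12-q^2M^2\omega(\delta).$$

The gap between the two cases tends to $q/12$ as $\delta\to0$. Lemma 3 completes the proof. □

### 7.4 Proof of Theorem 2(c)

By [23], there is a $\delta_0>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic.

For each edge $uv$ write five equations over the non-negative integers:

$$\sum_{i=1}^3\chi_{u,i}=1,\qquad\sum_{i=1}^3\chi_{v,i}=1,\qquad\chi_{u,i}+\chi_{v,i}+\chi_{uv,i}=1\quad(i=1,2,3).$$

A proper coloring gives a $0/1$ solution. Conversely, if all five equations of an edge hold, they define distinct colors for its endpoints. So in the negative case every assignment violates at least a fraction $\delta_0/5$ of the equations.

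**Three branches** Create two nodes $\chi,\chi'$ for each unknown $\chi$. A test is a triple whose entries are such nodes or the blank $*$. Branch $c\in\{1,2,3\}$ requires the test to take the same label as its $c$-th entry, or label $0$ if that entry is blank. For each equation $\chi_1+\chi_2+\chi_3=1$, create five tests with target $1$:

$$(\chi_1,\chi_2,\chi_3),\quad(\chi_2,*,\chi_2'),\quad(*,\chi_2,\chi_2'),\quad(\chi_3,\chi_3',*),\quad(*,\chi_3',\chi_3).$$

Also create five tests $(*,*,*)$ with target $0$.

In the positive case, use the $0/1$ solution once in each branch, with $\chi'=1-\chi$, and let the other labelings be zero. All targets are met.

In the negative case, take any solution. If the five non-blank tests of an equation meet their targets, then $N_2(\chi_2)=N_1(\chi_2)$ and $N_3(\chi_3)=N_1(\chi_3)$, so $N_1$ satisfies the equation. The deviation $D=x_v-t_v$ of a random test is therefore a nonzero integer with probability at least $\delta_0/50$. It is zero with probability at least $1/2$. With $D'$ an independent copy of $D$,

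$$\operatorname{Var}D=\tfrac12\mathbb E(D-D')^2\ge\delta_0/100 .$$

**Many branches** Let $h=\lfloor q/3\rfloor\ge q/5$. Take as tests all $h$-tuples of the tests above, with the targets added. Branch $3(i-1)+c$ treats the $i$-th component of a tuple as branch $c$ did.

In the positive case $\rho^*=0$, using one labeling in each of the $3h\le M$ branches. In the negative case, the deviation of a random test is a sum of $h$ independent variables. Each has variance at least $\delta_0/100$, because the argument above did not depend on how many labelings use each branch. Hence $\rho^*\ge q\delta_0/500$, and Lemma 3 gives the claim with $\kappa=\delta_0/1000$. □

## 8 General Case

### 8.1 Hiding a Labeling

Let $G$ be a set of size $g$, let $Z\subseteq G$, $\ell\in[0,1]$ and $\delta>0$. For $Y\subseteq G$ define

$$\begin{aligned}r_Z(Y)&=\min\{|Y\cap Z|,\ \ell g/2+\delta g\}+\min\{|Y\setminus Z|,\ (1-\ell)g/2+\delta g\},\\f_Z(Y)&=2\min\{r_Z(Y),\ g/2\}-|Y|,\\f_0(Y)&=\min\{|Y|,\ g-|Y|\}.\end{aligned}$$

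Call $Y$ *balanced* if $\big||Y\cap Z|-\ell|Y|\big|\le\delta g$.

**Lemma 5.** *The functions $f_0$ and $f_Z$ are submodular, vanish at $\emptyset$, and take values in $[-g,g]$. They agree on balanced sets. If $G$ is balanced, then $f_Z(Z)\le3\delta g$.*

*Proof.* The function $f_0$ is concave in $|Y|$. The function $r_Z$ is monotone and submodular, and truncation preserves these properties. The statements about the values are immediate.

Let $Y$ be balanced. If $|Y|\le g/2$, neither cap in $r_Z$ is exceeded, so $r_Z(Y)=|Y|$ and $f_Z(Y)=|Y|$. If $|Y|>g/2$, then

$$|Y\cap Z|\ge\ell g/2-\delta g,\qquad|Y\setminus Z|\ge(1-\ell)g/2-\delta g.$$

Each of the four possible sums defining $r_Z(Y)$ is then at least $g/2$, so $f_Z(Y)=g-|Y|$.

Finally, $f_Z(Z)\le\ell g+2\delta g-|Z|$, which is at most $3\delta g$ when $G$ is balanced. □

### 8.2 Proof of Theorem 2(a)

**Construction** Fix a large integer $L$ and a small rational $\delta>0$. For each of the $L^{q-1}$ vectors $p$ of the discrete hard distribution, create $J$ test nodes with target $\sum_cp_c$. Let $n_0=JL^{q-1}$. Together with the selectors there are $n=n_0+2k$ nodes.

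Independently for each test $v$, draw planted bits $z_c(v)$. For a branch $c$ and a value $\ell$, the *group* $G_{c,\ell}$ consists of the tests with $p_c=\ell$. It has size $g=n_0/L$. Let $Z_{c,\ell}$ be the set of its nodes with $z_c(v)=1$.

For a labeling, let $Y$ be the set of tests with label $1$, and put

$$P^0_c(Y)=2M\sum_\ell f_0(Y\cap G_{c,\ell}),\qquad P^z_c(Y)=2M\sum_\ell f_{Z_{c,\ell}}(Y\cap G_{c,\ell}).$$

With $d=\sum_j(a_j+b_j)-k$, define energies $E^0$ and $E^z$ through (5) by

$$P^{\bullet}=P^{\bullet}_{c(a)}(Y)-Cd\,(|Y|+d)+B\Phi,\qquad\bullet\in\{0,z\},\tag{9}$$

where $C=8Mn_0$ and $B=Ck(n_0+k)+nM^2$.

The sum of the first two terms of (9) is submodular. Its second differences in two tests are non-positive by Lemma 5. In a pair containing a selector, the first term contributes at most $4\cdot2Mn_0=C$, and the second contributes $-C$ or $-2C$. Thus both energies have $k$ repulsive edges. On valid labelings only the first term of (9) remains, and on invalid ones $P^0\ge nM^2$.

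**Every tuple is expensive for $E^0$** We claim that every tuple has shifted cost at least

$$n_0\,q\,(1/12-1/L).\tag{10}$$

Since $P^0\ge0$, this is clear if some labeling is invalid. Otherwise, replace each labeling of branch $c$ by its majority label on every group $G_{c,\ell}$. This removes a penalty of $2M$ per changed label, and each change increases one square in (5) by at most $2M$. So the cost does not increase.

Afterwards, the total contribution of branch $c$ to $x_v$ is an integer $N_c(p_c)$ that depends only on $p_c$. By pairwise independence and Lemma 2,

$$\frac1{n_0}\sum_{\text{tests }v}(x_v-t_v)^2\ge\sum_c\operatorname{Var}\big(N_c(p_c)-p_c\big)\ge q\Big(\frac1{12}-\frac1L\Big).$$

**One tuple is cheap for $E^z$** Suppose that every group is itself balanced. For each branch $c$ take a valid labeling equal to $z_c$ on the tests. Add $M-q$ valid labelings that vanish on the tests. By (6), all tests meet their targets. By Lemma 5, the shifted cost is at most

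$$6qM\delta n_0+2kM^2.\tag{11}$$

Choose $L$ and $\delta$ so that (10) exceeds (11) by more than $(q/12-\varepsilon)n$ for all large $J$.

**The energies are indistinguishable** Consider an algorithm that makes at most $\nu$ evaluations. Fix its random choices and run it on $E^0$. Its queries, its $M$ output labelings and the all-ones labeling do not depend on $z$.

Within a group $G_{c,\ell}$, the bits $z_c(v)$ are independent with mean $\ell$. By Hoeffding's inequality and a union bound, the probability that one of these labelings is unbalanced in some group is at most

$$2qL(\nu+M+1)\,e^{-2\delta^2n_0/L}.\tag{12}$$

Outside this event, $E^z$ and $E^0$ agree on all these labelings by Lemma 5. The algorithm then returns the same tuple on $E^z$, with shifted cost at least (10), while the optimum is at most (11). So it fails to attain error $q/12-\varepsilon$.

Averaging over the random choices, an algorithm that succeeds with probability at least $2/3$ on every $E^z$ forces (12) to be at least $2/3$. Hence $\nu=2^{\Omega(n)}$. □
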